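# A short proof of the perimeter estimate for oriented point-cloud varifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eto and Isobe recently bounded the expected error of an estimator of the perimeter of an oriented varifold, computed from independent oriented samples. This paper gives a short proof of their theorem. We regard the empirical visibility as the length of a local average of the sampled normals and compare this average directly with the mean normal. The random denominator of the average is absorbed by the mass of the points that use it, so the visibility of the underlying varifold never has to be studied. The argument also replaces the factor $\sigma^{-d}$ in the original bound by $\sigma^{-1}$ and leads to a faster rate in the number $N$ of points. For smooth data in the plane, the rate improves from $N^{-1/9}$ to $N^{-1/3}$.

## 1. Introduction

In this paper, we study the estimation of the perimeter of an interface from $N$ random points $X_i$ with unit normals $U_i$. The question comes from the computation of the one-phase Mullins–Sekerka flow, which is a Wasserstein gradient flow of the perimeter (Otto, 1998). When two components of the phase touch, two sheets with opposite normals may coincide. They form a *hidden boundary* (Röger, 2005), which carries sample points but does not count towards the perimeter.

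Boricaud & Buet (2025) constructed weights $w_i$, depending on a bandwidth $\delta$, for which $\nu=\sum_iw_i\delta_{X_i}$ approximates the surface measure $\mu$ of the interface. Eto & Isobe (2026) multiply each weight by a *visibility*, the length of an average of the normals at a scale $\sigma$, and sum the products to obtain an estimator $\widehat P_{\sigma,\delta,N}$. Their main result (Theorem 4.1 there) states that, for a piecewise regular oriented varifold $V$ and for $\sigma$ below a threshold $\sigma_0\le1$,

$$
\mathbb E\big|\widehat P_{\sigma,\delta,N}-P(V;\Omega)\big|
\le C\Big(\sigma^\beta+\sigma^{-d}\varepsilon(\delta,N)+\frac1{N\sigma^{d-1}}+\frac1{\sqrt{N\sigma^{d-1}}}\Big). \tag{1.1}
$$

Here $P(V;\Omega)$ is the perimeter of $V$, $\beta$ is the Hölder exponent of its mean normal $\overline n$, and $\varepsilon(\delta,N)$ is the expected bounded-Lipschitz distance between $\nu$ and $\mu$.

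The difficulty in (1.1) is that the empirical visibility is a quotient with a random denominator, which may be small. The proof of Eto & Isobe, the only one we know of, compares it with the analogous quotient $q_\sigma[V]$ formed from $V$. That route requires a lower bound for the denominator of $q_\sigma[V]$, a uniform bound for the difference of the two denominators, and a case distinction for a small empirical denominator. It then requires a Lipschitz bound for $q_\sigma[V]$ and a comparison of $\int q_\sigma[V]\,d\mu$ with the perimeter. The aim of this paper is to prove (1.1) without these five steps.

Our main observation is that the denominator is small only where the cloud has little mass. On a cell $Q$ of diameter of order $\sigma$, the average of the normals has a standard deviation of at most $C(N\nu(Q))^{-1/2}$, and it enters the estimator with total weight $\nu(Q)$. The cell therefore contributes at most $C(\nu(Q)/N)^{1/2}$, however small $\nu(Q)$ is. Summing over the cells shows that $\widehat P_{\sigma,\delta,N}$ is close to $\int|\overline n|\,d\nu$, whether or not $\nu$ is close to $\mu$. It remains to integrate one deterministic function against $\nu-\mu$.

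The tools are classical. The average of the normals is a weighted form of the regression estimator of Nadaraya (1964) and Watson (1964). Controlling its denominator by a covering is a device from distribution-free regression (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980; Györfi et al., 2002, Chapter 5), which we apply to the random measure $\nu$. We also use the Lipschitz approximation known as the Pasch–Hausdorff envelope (Rockafellar & Wets, 1998, Chapter 9). From Eto & Isobe we keep the conditioning on the positions and the removal of a thin layer around the singular set. All estimates that we need are proved below.

Our first contribution is this proof, which gives (1.1) with $\sigma^{-1}$ in place of $\sigma^{-d}$ (Theorem 4.1). It consists of Lemma 3.3, Lemma 4.3 and one further paragraph. Our second contribution is an improved explicit rate for the same estimator (Corollary 4.2). We do not address the optimality of this rate.

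Section 2 fixes the terminology for oriented varifolds, and Section 3 presents the assumptions and the estimator. Section 4 contains the results and their proofs. Appendix A estimates the error of the weights, which is needed only for the corollary.

*Notation.* Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain and $d\ge2$. We write $B_\rho(x)$ for an open ball, $\chi_A$ for a characteristic function, $\mathcal H^k$ for the Hausdorff measure and $a\wedge b$ for $\min\{a,b\}$. The letter $C$ stands for constants determined by $d$, the varifold $V$, the kernel $\psi$, the sampling density $\theta$ and the truncation level $\tau$. They never depend on $\sigma$, $\delta$ or $N$.

## 2. Oriented varifolds and their perimeter

We use oriented varifolds, which go back to Hutchinson (1986), in the form adopted by Eto & Isobe (2026).

**Definition 2.1 (Oriented varifold).** An oriented varifold on $\Omega$ is a finite non-negative Radon measure $V$ on $\Omega\times S^{d-1}$. Its *weight measure* $\mu$ is its marginal on $\Omega$. With the disintegration $V(dx,dn)=\kappa_x(dn)\mu(dx)$ into probability measures $\kappa_x$, its *first moment density* is $\overline n(x):=\int n\,d\kappa_x(n)$.

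Thus $|\overline n|\le1$, and the hidden boundary is the set where $|\overline n|<1$. Eto & Isobe denote the weight measure by $|\mu|$.

**Definition 2.2 (Perimeter).** The perimeter of $V$ is the total variation of its current $\overline n\mu$, that is,

$$
P(V;\Omega):=\int_\Omega|\overline n|\,d\mu .
$$

## 3. Estimation of the perimeter

This section recalls the assumptions and the estimator of Eto & Isobe (2026, Section 3). We add no further hypothesis.

### 3.1. Geometric assumptions

**Assumption 3.1 (Piecewise regular support).** We have $\mu=\mathcal H^{d-1}\llcorner\Gamma$ with $\Gamma=\Gamma_1\cup\dots\cup\Gamma_L\subset\Omega$. The *branches* $\Gamma_l$ are compact embedded $C^{1,\alpha}$ hypersurfaces, possibly with boundary, where $\alpha\in(0,1]$. Their boundaries and pairwise intersections lie in a finite union $\Sigma\subset\Omega$ of compact $(d-2)$-dimensional $C^1$ submanifolds. For some $c_{\rm s}\in(0,1]$ and $r_{\rm sep}>0$,

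$$
\operatorname{dist}(x,\Gamma_{l'})\ge c_{\rm s}\,d_\Sigma(x)\qquad\text{for }x\in\Gamma_l\text{ and }l'\ne l, \tag{3.1}
$$

where $d_\Sigma(x):=\operatorname{dist}(x,\Sigma)\wedge r_{\rm sep}$ and $\operatorname{dist}(x,\emptyset):=\infty$.

We call a function $f$ on $\Gamma$ *piecewise $C^{0,s}$* if on each $\Gamma_l$ it agrees $\mu$-almost everywhere with some $f_l\in C^{0,s}(\Gamma_l)$. We always take the representative $f(x)=f_l(x)$, where $l$ is the least index with $x\in\Gamma_l$. By continuity of the $f_l$, almost-everywhere bounds such as $|f|\le1$ then hold on all of $\Gamma$.

**Assumption 3.2 (Piecewise Hölder first moment density).** The map $\overline n$ is piecewise $C^{0,\beta}$ for some $\beta\in(0,1]$.

The geometry enters the proof of the theorem only through the following lemma, in which $S_\rho:=\{x\in\Gamma\mid c_{\rm s}d_\Sigma(x)<\rho\}$.

**Lemma 3.3 (Covering and oscillation).** *Under Assumptions 3.1 and 3.2, the following holds for every $\rho>0$.*

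*(i) The set $\Gamma$ has a partition into at most $C(1+\rho^{1-d})$ Borel sets of diameter less than $\rho$.*

*(ii) We have $\mu(B_\rho(z))\le C\rho^{d-1}$ for all $z\in\mathbb R^d$, and $\mu(S_\rho)\le C\rho$.*

*(iii) There is a Borel function $\omega_\rho\ge0$ on $\Gamma$ with $\int\omega_\rho\,d\mu\le C\rho^\beta$ and*

$$
|\overline n(y)-\overline n(x)|\le\omega_\rho(x)\qquad\text{for all }x,y\in\Gamma\text{ with }|x-y|<\rho. \tag{3.2}
$$

**Proof.** A compact $k$-dimensional $C^1$ submanifold, with or without boundary, is covered by finitely many Lipschitz graphs over bounded subsets of $k$-planes. Hence its $\mathcal H^k$-measure in any ball of radius $\rho$ is at most $C\rho^k$. Cutting the planes into cubes, we also cover it by $C(1+\rho^{-k})$ Borel sets of diameter less than $\rho$. The case $k=d-1$ gives (i) and the first bound in (ii).

If $\rho\le c_{\rm s}r_{\rm sep}$, then $S_\rho$ lies within distance $\rho/c_{\rm s}$ of $\Sigma$. By the case $k=d-2$, it is covered by $C\rho^{2-d}$ balls of radius $(1+1/c_{\rm s})\rho$, so that $\mu(S_\rho)\le C\rho$. For larger $\rho$, this bound follows from $\mu(\Gamma)<\infty$.

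For $x\in\Gamma\setminus S_\rho$, the ball $B_\rho(x)$ meets only one branch, by (3.1). Thus (3.2) holds with $\omega_\rho:=H\rho^\beta+2\chi_{S_\rho}$, where $H$ is the largest Hölder constant of the maps $\overline n_l$. The integral bound follows from $\mu(S_\rho)\le C(\rho\wedge1)\le C\rho^\beta$. ∎

### 3.2. Sampling model and empirical visible perimeter

**Assumption 3.4 (Kernel).** The kernel $\psi\in C^1_c(\mathbb R^d)$ is radial and has integral $1$. For some $0<r_0<R_0$ and $0<c_\psi\le C_\psi$, it satisfies

$$
c_\psi\chi_{B_{r_0}(0)}\le\psi\le C_\psi\chi_{B_{R_0}(0)}. \tag{3.3}
$$

**Assumption 3.5 (Oriented samples).** The pairs $(X_i,U_i)$, $1\le i\le N$, are independent with law $\theta(x)\kappa_x(dn)\mu(dx)$. The probability density $\theta$ is piecewise $C^{0,\gamma}$ for some $\gamma\in(0,1]$, and $0<\theta_-\le\theta\le\theta_+<\infty$.

Write $X:=(X_1,\dots,X_N)$. Given $X$, the $U_i$ are independent unit vectors with means $\overline n(X_i)$.

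We now define the weights of Boricaud & Buet (2025). Fix $\tau\in(0,\theta_-]$, let $Z:=\int_{\mathbb R^{d-1}}\psi(v,0)\,dv$, and for $\delta>0$ set

$$
\theta_{\delta,N}(x):=\frac1{NZ\delta^{d-1}}\sum_{j=1}^N\psi\Big(\frac{x-X_j}\delta\Big),
\qquad
\Phi_\tau(t):=\begin{cases}0,&0\le t\le\tau/2,\\ 2/\tau-1/t,&\tau/2\le t\le\tau,\\ 1/t,&t\ge\tau.\end{cases}
$$

The weights and the empirical weight measure are

$$
w_i:=\frac1N\Phi_\tau\big(\theta_{\delta,N}(X_i)\big),\qquad \nu:=\sum_{i=1}^Nw_i\delta_{X_i}.
$$

The theorem uses only the following property of this construction:

$$
w_i\text{ is a Borel function of }X,\qquad 0\le w_i\le\frac1{\tau N}. \tag{3.4}
$$

It implies that, for every deterministic Borel function $g\ge0$,

$$
\nu(\Gamma)\le\frac1\tau,\qquad \mathbb E\int g\,d\nu\le\frac{\theta_+}\tau\int g\,d\mu. \tag{3.5}
$$

The quantity $\varepsilon(\delta,N)$ in (1.1) is

$$
\varepsilon(\delta,N):=\mathbb E\,\sup\Big\{\int\varphi\,d(\nu-\mu)\ \Big|\ \varphi\colon\overline\Omega\to\mathbb R,\ \|\varphi\|_\infty+\operatorname{Lip}(\varphi)\le1\Big\}. \tag{3.6}
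$$

**Definition 3.6 (Empirical visible perimeter).** For $\sigma>0$ and each $i$ with $w_i>0$, let

$$
p_{ij}:=\frac{w_j\,\psi((X_i-X_j)/\sigma)}{\sum_kw_k\,\psi((X_i-X_k)/\sigma)},\qquad m_i:=\sum_jp_{ij}U_j. \tag{3.7}
$$

The *empirical visibility* at $X_i$ is $|m_i|$, and the *empirical visible perimeter* is

$$
\widehat P_{\sigma,\delta,N}:=\sum_iw_i|m_i|.
$$

Indices with $w_i=0$ are omitted from sums involving $m_i$ or $p_{ij}$. The denominator in (3.7) is positive because $\psi(0)>0$, and we have $p_{ij}\ge0$ and $\sum_jp_{ij}=1$. This is the estimator of Eto & Isobe (2026, Definition 3.13), with the normalization $\sigma^{-d}$ cancelled in the quotient.

The next statement serves only to obtain explicit rates in $N$. We prove it in Appendix A.

**Proposition 3.7 (Error of the weights).** *Under the assumptions of this section, for all $\delta>0$ and $N\ge1$,*

$$
\mathbb E\sum_{i=1}^N\Big|w_i-\frac1{N\theta(X_i)}\Big|\le C\Big(\delta^{\alpha\wedge\gamma}+\frac1{\sqrt{N\delta^{d-1}}}\Big).
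$$

## 4. Convergence of the estimator

**Theorem 4.1 (Quantitative perimeter consistency).** *Under Assumptions 3.1, 3.2, 3.4 and 3.5, for all $\sigma>0$, $\delta>0$ and $N\ge1$,*

$$
\mathbb E\big|\widehat P_{\sigma,\delta,N}-P(V;\Omega)\big|
\le C\Big(\sigma^\beta+\sigma^{-1}\varepsilon(\delta,N)+\frac1{\sqrt{N\sigma^{d-1}}}\Big). \tag{4.1}
$$

Since $\sigma^{-1}\le\sigma^{-d}$ for $\sigma\le\sigma_0\le1$, this contains (1.1). The same method gives a bound in which the two scales do not interact.

**Corollary 4.2.** *Under the same assumptions, for all $\sigma>0$, $\delta>0$ and $N\ge1$,*

$$
\mathbb E\big|\widehat P_{\sigma,\delta,N}-P(V;\Omega)\big|
\le C\Big(\sigma^\beta+\frac1{\sqrt{N\sigma^{d-1}}}+\delta^{\alpha\wedge\gamma}+\frac1{\sqrt{N\delta^{d-1}}}\Big). \tag{4.2}
$$

*In particular, let $\delta=N^{-1/(d-1+2(\alpha\wedge\gamma))}$ and $r:=\frac{\alpha\wedge\gamma}{d-1+2(\alpha\wedge\gamma)}$.*

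*(i) For $\sigma=N^{-1/(d-1+2\beta)}$, the expected error is at most $CN^{-s/(d-1+2s)}$, where $s:=\min\{\alpha,\beta,\gamma\}$.*

*(ii) For $\sigma=\Lambda N^{-r/(d+\beta)}$ with $\Lambda\ge1$, it is at most $C\Lambda^\beta N^{-\beta r/(d+\beta)}$.*

Part (ii) is Corollary 4.2 of Eto & Isobe (2026). For $d=2$ and $\alpha=\beta=\gamma=1$, the exponents in (i) and (ii) are $1/3$ and $1/9$.

Both results follow from one lemma, which replaces the empirical visibility by $|\overline n|$. They differ only in how $\int|\overline n|\,d\nu$ is then compared with the perimeter.

**Lemma 4.3 (Local averages of the normals).** *Under the same assumptions, for all $\sigma\in(0,1]$, $\delta>0$ and $N\ge1$,*

$$
\mathbb E\Big|\widehat P_{\sigma,\delta,N}-\int|\overline n|\,d\nu\Big|\le C\Big(\sigma^\beta+\frac1{\sqrt{N\sigma^{d-1}}}\Big).
$$

**Proof.** Let $\rho:=R_0\sigma$ and $\xi_i:=\sum_jp_{ij}(U_j-\overline n(X_j))$. The $p_{ij}$ sum to $1$ over $j$ and vanish unless $|X_i-X_j|<\rho$. Hence (3.2) gives $|m_i-\overline n(X_i)|\le\omega_\rho(X_i)+|\xi_i|$, and therefore

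$$
\Big|\widehat P_{\sigma,\delta,N}-\int|\overline n|\,d\nu\Big|\le\int\omega_\rho\,d\nu+\sum_iw_i|\xi_i|. \tag{4.3}
$$

The first term on the right has expectation at most $C\sigma^\beta$, by (3.5) and Lemma 3.3(iii).

For the second term, Lemma 3.3(i) provides a partition $\mathcal Q$ of $\Gamma$ into at most $C\sigma^{1-d}$ cells of diameter less than $r_0\sigma$. If $X_i\in Q\in\mathcal Q$, then the denominator in (3.7) is at least $c_\psi\nu(Q)$ and the numerator is at most $C_\psi/(\tau N)$, by (3.3) and (3.4). Given $X$, the $p_{ij}$ are fixed, and the vectors $U_j-\overline n(X_j)$ are independent and centred with second moments $1-|\overline n(X_j)|^2\le1$. Thus

$$
\mathbb E\big[|\xi_i|^2\,\big|\,X\big]\le\sum_jp_{ij}^2\le\max_jp_{ij}\le\frac C{N\nu(Q)}.
$$

The weights of the points in $Q$ add up to $\nu(Q)$. Using the Cauchy–Schwarz inequality twice and then (3.5), we obtain

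$$
\mathbb E\Big[\sum_iw_i|\xi_i|\,\Big|\,X\Big]
\le C\sum_{Q\in\mathcal Q}\sqrt{\frac{\nu(Q)}N}
\le C\sqrt{\frac{\#\mathcal Q\;\nu(\Gamma)}N}
\le\frac C{\sqrt{N\sigma^{d-1}}}.
$$

Taking the expectation in (4.3) proves the lemma. ∎

**Proof of Theorem 4.1.** The error never exceeds $1/\tau+\mu(\Gamma)$, so we may assume $\sigma\le1$. Let $\rho:=R_0\sigma$ and

$$
\varphi(x):=1\wedge\inf_{y\in\Gamma}\Big(|\overline n(y)|+\frac{|x-y|}\rho\Big),\qquad x\in\overline\Omega.
$$

Then $0\le\varphi\le1$ and $\operatorname{Lip}(\varphi)\le1/\rho$. On $\Gamma$ we have

$$
|\overline n|-\omega_\rho\le\varphi\le|\overline n|.
$$

The upper bound follows by taking $y=x$. For the lower bound, the expression in the infimum is at least $|\overline n(x)|-\omega_\rho(x)$ if $|x-y|<\rho$, by (3.2), and at least $1\ge|\overline n(x)|$ otherwise. Consequently, by (3.6), (3.5) and Lemma 3.3(iii),

$$
\begin{aligned}
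\mathbb E\Big|\int|\overline n|\,d\nu-P(V;\Omega)\Big|
&\le\mathbb E\Big|\int\varphi\,d(\nu-\mu)\Big|+\mathbb E\int\omega_\rho\,d(\nu+\mu)\\
&\le\Big(1+\frac1\rho\Big)\varepsilon(\delta,N)+C\sigma^\beta .
\end{aligned}
$$

Since $1+1/\rho\le C/\sigma$, adding the bound of Lemma 4.3 gives (4.1). ∎

**Proof of Corollary 4.2.** For (4.2) we may again assume $\sigma\le1$. The variables $Y_i:=|\overline n(X_i)|/\theta(X_i)$ are independent, lie in $[0,1/\theta_-]$ and have mean $P(V;\Omega)$. Comparing $\int|\overline n|\,d\nu$ with $\frac1N\sum_iY_i$, we get

$$
\mathbb E\Big|\int|\overline n|\,d\nu-P(V;\Omega)\Big|
\le\mathbb E\sum_{i=1}^N\Big|w_i-\frac1{N\theta(X_i)}\Big|+\frac1{\theta_-\sqrt N}.
$$

As $N^{-1/2}\le(N\sigma^{d-1})^{-1/2}$, Lemma 4.3 and Proposition 3.7 yield (4.2).

For the stated $\delta$, the last two terms of (4.2) both equal $N^{-r}$. In (i), the first two terms both equal $N^{-\beta/(d-1+2\beta)}$, and the claim follows because $t\mapsto t/(d-1+2t)$ is increasing. In (ii), we have $\sigma\ge N^{-1/(d-1+2\beta)}$, since $r\le1$ and $d+\beta\ge d-1+2\beta$. Hence $(N\sigma^{d-1})^{-1/2}\le\sigma^\beta$, and all four terms are at most $\sigma^\beta=\Lambda^\beta N^{-\beta r/(d+\beta)}$. ∎

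*Remark 4.4 (Hypotheses used).* The proof of Theorem 4.1 applies to any weights satisfying (3.4) and any Borel kernel satisfying (3.3). It uses only the upper bound on $\theta$ and only $C^1$ regularity of the branches. It needs no lower bound on the $\mu$-measure of balls.

## Appendix A. Proof of Proposition 3.7

The argument is the usual bias and variance estimate for a kernel density estimator, as carried out in this setting by Boricaud & Buet (2025) and Eto & Isobe (2026, Appendix B). The comparison with the true inverse density is also taken from the latter. We include the details to make Corollary 4.2 self-contained.

Write

$$
k_\delta(x,y):=\frac1{Z\delta^{d-1}}\psi\Big(\frac{x-y}\delta\Big),\qquad\theta_\delta(x):=\int k_\delta(x,y)\theta(y)\,d\mu(y).
$$

By (3.3) and Lemma 3.3(ii), we have $0\le k_\delta\le C\delta^{1-d}$ and $0\le\theta_\delta\le C$.

**Lemma A.1 (Bias of the density estimator).** *For every $\delta\in(0,1]$, we have $\int|\theta_\delta-\theta|\,d\mu\le C\delta^{\alpha\wedge\gamma}$.*

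**Proof.** The integrand is bounded, so we may assume that $\delta$ is below a threshold depending only on $V$ and $\psi$. Let $\rho:=R_0\delta$. By Lemma 3.3(ii), the set $S_{2\rho}$ contributes at most $C\delta$ to the integral.

Let $x\in\Gamma_l\setminus S_{2\rho}$. Then $B_{2\rho}(x)$ meets neither another branch nor $\partial\Gamma_l\subset\Sigma$. Choose orthonormal coordinates with origin $x$ in which $T_x\Gamma_l=\mathbb R^{d-1}\times\{0\}$. Since $\Gamma_l$ is a compact embedded $C^{1,\alpha}$ hypersurface, the following holds for small $\delta$, uniformly in $x$. The set $\Gamma_l\cap B_{2\rho}(x)$ lies in the graph of a $C^1$ function $g$ on $\{|u|<2\rho\}$ with $g(0)=0$ and $|\nabla g(u)|\le C|u|^\alpha\le1$.

The part $G$ of this graph over $\{|u|<\rho\}$ is connected and lies in $B_{2\rho}(x)$. The set $G\cap\Gamma_l$ contains $x$ and is closed in $G$. It is also open in $G$, because it contains no point of $\partial\Gamma_l$. Hence $\Gamma\cap B_\rho(x)\subset G\subset\Gamma_l$. The area formula and the radial symmetry of $\psi$ give

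$$
\theta_\delta(x)=\frac1Z\int_{|v|<R_0}\psi\Big(v,\frac{g(\delta v)}\delta\Big)\;\theta_l\big(\delta v,g(\delta v)\big)\;\sqrt{1+|\nabla g(\delta v)|^2}\;dv.
$$

Here $|g(\delta v)|\le C\delta^{1+\alpha}$. The three factors of the integrand are bounded, and they differ from $\psi(v,0)$, $\theta(x)$ and $1$ by at most $C\delta^\alpha$, $C\delta^\gamma$ and $C\delta^{2\alpha}$, respectively. By the definition of $Z$, it follows that $|\theta_\delta(x)-\theta(x)|\le C\delta^{\alpha\wedge\gamma}$. ∎

**Proof of Proposition 3.7.** Let $t:=1/(N\delta^{d-1})$. The sum to be estimated is at most $1/\tau$, so we may assume $\delta\le1$ and $t\le1$. The function $\Phi_\tau$ is $4/\tau^2$-Lipschitz, and $\Phi_\tau(\theta)=1/\theta$ because $\theta\ge\tau$. By the symmetry of the samples,

$$
\mathbb E\sum_{i=1}^N\Big|w_i-\frac1{N\theta(X_i)}\Big|\le\frac4{\tau^2}\,\mathbb E\big|\theta_{\delta,N}(X_1)-\theta(X_1)\big|.
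$$

Given $X_1=x$, we have $\theta_{\delta,N}(X_1)=\frac1Nk_\delta(x,x)+\frac1N\sum_{j\ge2}k_\delta(x,X_j)$. The conditional mean of this variable differs from $\theta_\delta(x)$ by $|k_\delta(x,x)-\theta_\delta(x)|/N\le Ct$. Its conditional variance is at most $\|k_\delta\|_\infty\theta_\delta(x)/N\le Ct$. Integrating over $x$ and using Lemma A.1 and $t\le\sqrt t$, we conclude that

$$
\mathbb E\big|\theta_{\delta,N}(X_1)-\theta(X_1)\big|\le C\sqrt t+\theta_+\int|\theta_\delta-\theta|\,d\mu\le C\big(\sqrt t+\delta^{\alpha\wedge\gamma}\big). \qquad∎
$$
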